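# Popularity in the Roommate Diversity Problem: Σ₂ᵖ-Completeness and, under ETH, Double-Exponential Dependence on the Room Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a roommate diversity game, $n$ red and blue agents are divided into rooms of size $s$, and each agent ranks a room by its fraction of red agents. An outcome is popular if it loses no majority vote against another outcome. Ge and Itoh proved that deciding the existence of a popular outcome is co-NP-hard for trichotomous preferences. They conjectured $\Pi_2^p$-completeness and asked whether the problem is fixed-parameter tractable in $s$.

We answer both questions. Our results are the following.

- Deciding the existence of a popular outcome is $\Sigma_2^p$-complete, both for trichotomous preferences and for preferences without ties. The conjecture is therefore false unless the polynomial hierarchy collapses.
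- For arbitrary preferences, the problem can be solved in time $2^{2^{O(s)}}n^{O(1)}$.
- Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{2^{\sqrt s/9}}n^{O(1)}$, even for trichotomous preferences.
- Deciding the existence of a strictly popular outcome is $\mathrm{P^{NP}}$-complete, and computing a mixed popular outcome is $\mathrm{FP^{NP}}$-complete. Both results hold for trichotomous preferences and for preferences without ties.

## 1 Introduction

The roommate diversity problem of Boehmer and Elkind [2] models group formation in which the groups have a fixed size and people care only about the mix of two types in their group. Seating two families at a wedding is an example. Boehmer and Elkind studied the core, exchange stability, envy-freeness and Pareto optimality. They proved NP-hardness for most of these notions, and used integer programming to show that their existence problems are fixed-parameter tractable in the room size.

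Popularity compares outcomes by majority vote. Ge and Itoh [7] showed that for rooms of size two a popular outcome always exists and can be found in polynomial time. For unrestricted room size, they proved that deciding existence is co-NP-hard with trichotomous preferences. With dichotomous preferences, they proved co-NP-hardness for strict popularity and ruled out a polynomial-time algorithm for mixed popularity unless P = NP. They left open the exact complexity, conjecturing $\Pi_2^p$-completeness, and the complexity with the room size as parameter. To our knowledge, both questions have remained open.

Exact classifications are known for other hedonic games. In additively separable and fractional hedonic games, Brandt and Bullinger [3] proved hardness at the first level of the polynomial hierarchy, and Bullinger and Gilboa [4] proved that popularity is $\Sigma_2^p$-complete. Gilboa [8] showed that strict (there called strong) popularity in these games is complete for the class PCW of Gilboa, Goldberg, Koutsoupias and Nisan [9]. Those reductions use agents who value individual partners. An agent in a roommate diversity game sees only one number about its room.

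### 1.1 Our results

Call a trichotomous profile *sparse* if every agent approves of at most five fractions and is neutral about at most one. We prove the following.

- The existence of a popular outcome is $\Sigma_2^p$-complete, even for sparse profiles and even for profiles without ties (Theorem 11). Three preference levels is the least possible, since a dichotomous game always has a popular outcome.
- For arbitrary preferences, a popular outcome can be found, or shown not to exist, in time $2^{2^{O(s)}}n^{O(1)}$. For strict popularity, time $2^{O(s^2\log s)}n^{O(1)}$ suffices (Theorem 3).
- The existence of a popular outcome is NP-hard for trichotomous preferences already when $s=O(\log^2 n)$. Under ETH it cannot be decided in time $2^{2^{\sqrt s/9}}n^{O(1)}$ (Theorem 15). So the double exponential is necessary, although a gap between $\sqrt s$ and $s$ remains in the top exponent.
- The existence of a strictly popular outcome is $\mathrm{P^{NP}}$-complete, and computing a mixed popular outcome is $\mathrm{FP^{NP}}$-complete, again for sparse profiles and for profiles without ties (Theorems 8 and 10). We do not determine the exact complexity of these two problems for dichotomous preferences.

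## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $[0,t]=\{0,\dots,t\}$. Our notation mostly follows [2, 7].

### 2.1 Roommate Diversity Problem

A *roommate diversity game* $G=(R,B,s,(\succsim_a)_{a\in N})$ has red agents $R$, blue agents $B$ and a room size $s$ dividing $n=|N|$, where $N=R\cup B$. An *outcome* is a partition of $N$ into rooms of size $s$.

The *count* of a room is its number of red agents. We write the count $j$ in place of the fraction $j/s$, so each $\succsim_a$ is a weak order on $[0,s]$. We denote by $\theta_\pi(a)$ the count of the room of $a$ in outcome $\pi$. A count *occurs* in $\pi$ if some room of $\pi$ has that count.

A preference relation is *trichotomous* if it has at most three indifference classes. From best to worst, these are the approved counts $D_a^+$, the neutral counts $D_a^n$ and the disapproved counts $D_a^-$, and they may be empty. It is *dichotomous* if moreover $D_a^n=\emptyset$. It is *tie-free* if it is a linear order. In our constructions, every count that is not listed is disapproved.

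### 2.2 Popularity

Let $\operatorname{vote}_a(j,i)$ be $1$, $0$ or $-1$ according to whether $j\succ_a i$, $j\sim_a i$ or $i\succ_a j$. For $S\subseteq N$ put
$$\phi_S(\sigma,\pi)=\sum_{a\in S}\operatorname{vote}_a(\theta_\sigma(a),\theta_\pi(a)),\qquad \phi=\phi_N .$$
An outcome $\pi$ is *popular* if $\phi(\pi,\sigma)\ge0$ for all $\sigma$. It is *strictly popular* if $\phi(\pi,\sigma)>0$ for all $\sigma\neq\pi$. A *mixed popular outcome* is a probability distribution on outcomes whose expected margin against every outcome is nonnegative. One always exists by the minimax theorem [7].

For dichotomous preferences, $\phi(\pi,\sigma)$ is the difference between the numbers of approving agents in $\pi$ and $\sigma$. An outcome maximizing this number is therefore popular.

### 2.3 Source Problems

We reduce from three problems.

**Quantified satisfiability.** Given a Boolean formula $\psi(x,y)$, deciding whether $\exists x\,\forall y\,\psi(x,y)$ is $\Sigma_2^p$-complete [17].

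**Maximum satisfying assignment.** Given a formula $\psi(y_1,\dots,y_t)$, computing its lexicographically largest satisfying assignment, or reporting that there is none, is $\mathrm{FP^{NP}}$-complete. Deciding whether this assignment exists and has $y_t=1$ is $\mathrm{P^{NP}}$-complete [15]. Hardness for $\mathrm{FP^{NP}}$ refers to polynomial-time reductions that make one query.

**Tripartite independent set.** The input is a graph $(V,E)$ without isolated vertices, a proper colouring $\gamma:V\to[3]$ and an integer $2\le K\le |V|$. The question is whether there is an independent set of size $K$.

This problem is NP-hard, and under ETH it has no $2^{o(|V|)}$-time algorithm. Indeed, Independent Set on general graphs is NP-hard and under ETH has no $2^{o(|V|+|E|)}$-time algorithm [5, Chapter 14]. Delete the isolated vertices and subdivide every edge twice. The subdivision raises the independence number by exactly $|E|$ [16]. Colour the old vertices $1$, and the two new vertices on each edge $2$ and $3$.

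## 3 Bounded Room Size

In this section we show that popularity is fixed-parameter tractable in $s$. We first prove that an unpopular outcome can be defeated by changing the counts of only a few agents. Popularity then depends only on a bounded summary of the outcome, and we search through all summaries.

Let $d=2(s+1)$, and let $e_{R,j},e_{B,j}$ for $j\in[0,s]$ be the unit vectors of $\mathbb Z^d$. Write $\operatorname{col}(a)\in\{R,B\}$ for the colour of $a$. Let $\mathcal L$ be the lattice generated by the vectors
$$g_j=j\,e_{R,j}+(s-j)\,e_{B,j}\qquad (j\in[0,s]).$$
A map $\theta:N\to[0,s]$ equals $\theta_\pi$ for some outcome $\pi$ if and only if $\sum_a e_{\operatorname{col}(a),\theta(a)}\in\mathcal L$. The coefficient of $g_j$ is then the number of rooms of count $j$. It is automatically nonnegative, because the $g_j$ have disjoint supports.

A *move* from $\pi$ is a set $S$ of agents together with a target $j_a\in[0,s]$ for each $a\in S$. The *displacement* of $a$ is $e_{\operatorname{col}(a),j_a}-e_{\operatorname{col}(a),\theta_\pi(a)}$. The move is *improving* if the displacements sum to an element of $\mathcal L$ and $\sum_{a\in S}\operatorname{vote}_a(j_a,\theta_\pi(a))>0$. Thus $\pi$ is popular exactly when it has no improving move.

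We use the Steinitz lemma [11]: vectors in $\mathbb R^d$ of norm at most $s$ that sum to zero can be ordered so that every partial sum has norm at most $ds$. We apply it to the maximum norm, in the way used to bound Graver bases in [6].

**Lemma 1.** *If $\pi$ is not popular, then it has an improving move with at most $\Lambda=(2ds+1)^d$ agents.*

*Proof.* Take an improving move. Add copies of the vectors $\pm g_j$ to its displacements to obtain a family that sums to zero. All members have maximum norm at most $s$. Partition the family into minimal nonempty zero-sum subfamilies.

Order one subfamily by the Steinitz lemma. Its nonempty partial sums are distinct by minimality, and they are integer points of $[-ds,ds]^d$. Hence the subfamily has at most $\Lambda$ members.

The displacements in each subfamily sum to an element of $\mathcal L$. The votes have a positive total, so they have a positive sum in some subfamily. Its agents form the required move. ∎

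The *class* of agent $a$ at count $i$ is the triple
$$\big(\operatorname{col}(a),\ i,\ (\operatorname{vote}_a(j,i))_{j\in[0,s]}\big).$$
There are $M=2(s+1)3^{s+1}$ triples of this form. For an outcome $\pi$, let $n_\kappa$ be the number of agents $a$ whose class at $\theta_\pi(a)$ is $\kappa$. The *signature* of $\pi$ is the vector $(\min\{n_\kappa,\Lambda\})_\kappa$.

**Lemma 2.** *Given $\xi\in[0,\Lambda]^M$, in time $2^{2^{O(s)}}n^{O(1)}$ we can find an outcome with signature $\xi$ or report that none exists.*

*Proof.* For a set $\Gamma$ of classes, let $h(\Gamma)$ be the number of agents all of whose $s+1$ classes lie in $\Gamma$. By Hall's theorem, nonnegative integers $n_\kappa$ are the class sizes of some map $N\to[0,s]$ if and only if
$$\sum_\kappa n_\kappa=n\qquad\text{and}\qquad \sum_{\kappa\in\Gamma}n_\kappa\ge h(\Gamma)\quad\text{for all }\Gamma .$$
Introduce nonnegative integer variables $x_0,\dots,x_s$. Require that the red classes with count $j$ have total size $jx_j$, and that the blue classes with count $j$ have total size $(s-j)x_j$. Finally, require $n_\kappa=\xi_\kappa$ if $\xi_\kappa<\Lambda$, and $n_\kappa\ge\Lambda$ otherwise.

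This integer program is feasible exactly when the desired outcome exists. It has $p=M+s+1$ variables and $2^M+O(M)$ constraints. Kannan's algorithm [13] solves it in time $p^{O(p)}$ times a polynomial in its size. A bipartite matching computation recovers the outcome from the numbers $n_\kappa$. ∎

**Theorem 3.** *For arbitrary preferences, we can find a popular outcome or report that none exists in time $2^{2^{O(s)}}n^{O(1)}$. For strictly popular outcomes, time $2^{O(s^2\log s)}n^{O(1)}$ suffices.*

*Proof.* Describe a move by the numbers $m_{\kappa,j}$ of agents of class $\kappa$ with target $j$. These numbers determine whether the move is improving. If their total is at most $\Lambda$, then they describe a move from an outcome with signature $\xi$ exactly when $\sum_jm_{\kappa,j}\le\xi_\kappa$ for all $\kappa$.

By Lemma 1, popularity therefore depends only on the signature. It can be tested by trying at most $(\Lambda+1)^{M(s+1)}=2^{2^{O(s)}}$ arrays $m$. We apply Lemma 2 to each of the at most $(\Lambda+1)^M$ vectors $\xi$ that pass this test.

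For strict popularity, the case $s=1$ is trivial. If $s\ge2$ and two rooms have the same count, swapping two agents of the same colour between them gives a different outcome with margin zero. So a strictly popular outcome can exist only if there are at most $s+1$ rooms. In that case there are at most $(s+1)^{s(s+1)}$ outcomes, and we compare all pairs. ∎

## 4 Strict Popularity

In this section we prove that strict popularity is $\mathrm{P^{NP}}$-complete. We first build a game that simulates an election described by circuits. The same game is used in Sections 5 and 6.

A *circuit election* has the candidate set $\{0,1\}^\ell$, with $\ell\geq1$, and voters $f_1,\dots,f_m:\{0,1\}^\ell\to\{0,1,2\}$ given by Boolean circuits, with $m\ge1$. Its margin is
$$\mu(z,z')=\sum_{v\in[m]}\operatorname{sgn}\big(f_v(z)-f_v(z')\big).$$
A candidate $z$ is a *weak winner* if $\mu(z,z')\ge0$ for all $z'$, and a *strict winner* if $\mu(z,z')>0$ for all $z'\ne z$.

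This is the model of [9], restricted to three values. Gilboa [8] simulates such elections in other hedonic games, protecting each gate by enough copies of its agents to outvote the voters. We use that idea. As in [7], we also reserve a separate range of counts for each gadget.

### 4.1 Roommate Diversity Game

For every voter $f$, we first add two voters $f'$ and $2-f'$, where $f'=1$ if $f=0$ and $f'=0$ otherwise. The new voters cancel in every margin, and exactly one voter of each triple has value $0$. So we may assume that exactly $m/3$ voters have value $0$ at every candidate.

Compute all voters by one circuit of two-input NAND gates, with parallel wires allowed, in which every input node has an outgoing wire. Each voter $v$ has an *output node* with two incoming wires. The first carries the truth value of $f_v\ge1$, and the second that of $f_v=2$. Number the input nodes, gates and output nodes $1,\dots,q$, and add an isolated node $0$.

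A *state* of an input node is a bit. A state of a gate is a pair of incoming bits, and its outgoing wires then carry their NAND. An output node has the states $00$, $10$ and $11$. Node $0$ has a single state. Thus a state of a node gives a value to every wire incident to it.

Put $W=720m$. A wire $e$ has weight $w_e=W$ if it is the first incoming wire of its head, and $w_e=2W$ if it is the second. We create $w_e$ red agents $R_e$ and $w_e$ blue agents $B_e$. For every voter $v$ we create a red *voter agent* $r_v$ and a blue *spare agent* $b_v$.

The *guests* of a node $g\ge1$ in state $\alpha$ are:

- for each incoming wire $e$, the group $R_e$ if its value is $1$, and $B_e$ otherwise;
- for each outgoing wire $e$, the group $B_e$ if its value is $1$, and $R_e$ otherwise;
- if $g$ is the output node of $v$, the agent $b_v$ in state $00$, and $r_v$ in the other states.

The number $d_g$ of guests does not depend on $\alpha$. The number $\rho_g(\alpha)$ of red guests determines $\alpha$: its values are $d_g,0$ at an input node, $0,W,2W,d_g$ at a gate (where $d_g\ge3W$), and $0,W+1,3W+1$ at an output node. For node $0$ put $d_0=m$ and $\rho_0=m/3$. Define
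$$\Delta=120m+2\sum_ew_e,\qquad H=10\Delta,\qquad s=(q+2)H,\qquad j_g(\alpha)=(g+1)H+\rho_g(\alpha).$$
The counts $j_g(\alpha)$ are pairwise distinct. We write $j_0$ for the count of node $0$. Each node $g\in[0,q]$ has a *core* $C_g$ of $(g+1)H$ red agents and $s-(g+1)H-d_g$ blue agents.

| Agent | $D_a^+$ | $D_a^n$ |
|---|---|---|
| $a\in C_g$ | $j_g(\alpha)$ for all states $\alpha$ of $g$ | |
| $a\in R_e\cup B_e$ | all $j_g(\alpha)$ such that $a$ is a guest of $g$ in state $\alpha$ | |
| $r_v$, with output node $g$ | $j_g(11)$ | $j_g(10)$ |
| $b_v$, with output node $g$ | $j_g(00)$ and $j_0$ | |

*Table 1. Preference profile.*

A wire agent is a guest in at most three states of the tail and two states of the head. Hence the profile is sparse.

**The tie-free variant.** Delete the spare agents and put $d_0=\rho_0=0$. Replace $r_v$ by 120 copies that are guests of its output node $g$ in all three states. They rank $j_g(11)\succ j_g(10)\succ j_g(00)$ above all other counts. The numbers $d_g$ and $\rho_g$, the counts and the cores are defined from the guests as before, and the counts remain distinct.

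Call each set $C_g$, $R_e$ and $B_e$ a *group*. Every group now has a size divisible by $120=5!$ and at most five approved counts. Its members rank these counts above all others, and each linear order of these counts is used by equally many members. All rankings are completed arbitrarily.

In both variants, at most $\Delta$ agents lie outside the cores, and $s-\Delta\le|C_g|\le s$.

### 4.2 Predefined Outcomes

For a candidate $z$, evaluate the circuit on $z$. The outcome $\pi_z$ puts each core $C_g$ with $g\ge1$ in a room with the guests of its state. The two groups of a wire go to its two ends.

In the sparse variant, $m/3$ voter agents and $2m/3$ spare agents remain, and they join $C_0$. In the tie-free variant, $C_0$ is a room by itself. So $\pi_z$ has $q+1$ rooms, and the room of node $g$ in state $\alpha$ has count $j_g(\alpha)$. Different candidates give different outcomes.

Each group sits together at one of its approved counts. It therefore contributes zero to the margin between two predefined outcomes, by indifference in the sparse variant and by symmetry in the tie-free variant. Spare agents always approve. Hence
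$$\phi(\pi_z,\pi_{z'})=\mu(z,z')\ \text{ (sparse)},\qquad \phi(\pi_z,\pi_{z'})=120\,\mu(z,z')\ \text{ (tie-free)}.\tag{1}$$

### 4.3 Hardness

Call an outcome *consistent* if its multiset of room counts equals that of some $\pi_z$. We show that only predefined outcomes can be popular. Lemmas 4–6 hold for both variants.

**Lemma 4.** *If $\pi$ is not consistent, then $\phi(\pi,\pi_z)<0$ for every $z$.*

*Proof.* For a group $S$, let $t(S)$ be the number of its approved counts that occur in $\pi$. Then
$$\phi_S(\pi,\pi_z)=-|S|\ \text{ if }t(S)=0,\qquad \phi_S(\pi,\pi_z)\le0\ \text{ if }t(S)=1,\qquad \phi_S(\pi,\pi_z)\le\tfrac45|S|\ \text{ always}.$$
This is clear in the sparse variant. In the tie-free variant, if $t(S)=1$, then moving all of $S$ to its one available approved count gives margin zero, and no member can do better. The last bound holds because at least a fifth of $S$ ranks its count in $\pi_z$ first. There are two cases.

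1. *Exactly $h\ge1$ cores have $t(C_g)=0$.* There are as many rooms as cores, and the cores approve of disjoint sets. So at most $h$ cores have $t(C_g)\ge2$. Therefore
$$\phi(\pi,\pi_z)\le \tfrac45hs-h(s-\Delta)+\Delta\le-\tfrac s5+2\Delta<0 .$$

2. *Every core has $t(C_g)\ge1$.* Then each node has exactly one room with a count of the form $j_g(\alpha)$, and this defines a state for it. If the two ends of every wire agreed on its value, these states would be an evaluation of the circuit and $\pi$ would be consistent. So the ends of some wire disagree.

   For a wire whose ends agree, $t(R_e)=t(B_e)=1$. For a wire whose ends disagree, one of its two groups has $t=0$, so together they contribute at most $-w_e/5$. Cores and spare agents contribute at most zero. Thus $\phi(\pi,\pi_z)\le-W/5+120m<0$. ∎

**Lemma 5.** *Suppose $\pi\ne\pi_z$ has the same room counts as $\pi_z$. Then every agent weakly prefers $\pi_z$ to $\pi$, and some agent strictly prefers it.*

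*Proof.* In $\pi_z$, every agent has one of its best counts among those that occur. This gives the first claim.

Suppose all agents are indifferent between the two outcomes. Rooms have distinct counts, so we identify rooms by their counts. In the tie-free variant, $\pi=\pi_z$ follows at once.

In the sparse variant, each group member and each $r_v$ with $f_v(z)\ge1$ has a unique best occurring count. These agents are therefore placed as in $\pi_z$. They fill all red seats outside room $0$, so the other voter agents are in room $0$. Outside room $0$, the only seats left are one blue seat in each output room in state $00$. Such a seat is taken by a spare agent who approves of it, hence by the spare agent of that output node. So $\pi=\pi_z$, a contradiction. ∎

**Lemma 6.** *The popular outcomes are exactly the $\pi_z$ with $z$ a weak winner. The strictly popular outcomes are exactly the $\pi_z$ with $z$ a strict winner.*

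*Proof.* By Lemmas 4 and 5, every popular outcome has the form $\pi_z$. By (1), $z$ is then a weak winner, and it is a strict winner if $\pi_z$ is strictly popular.

Conversely, let $z$ be a weak winner and let $\pi\ne\pi_z$. If $\pi$ is not consistent or has the counts of $\pi_z$, then $\phi(\pi_z,\pi)>0$ by Lemmas 4 and 5. Otherwise $\pi$ has the counts of some $\pi_{z'}$ with $z'\ne z$. Every agent weakly prefers $\pi_{z'}$ to $\pi$, so $\phi(\pi_z,\pi)\ge\phi(\pi_z,\pi_{z'})\ge0$. The last inequality is strict if $z$ is a strict winner. ∎

Next we make a majority of three-valued voters compare long binary numbers. The idea comes from small-weight majority circuits for comparison [1, 10].

**Lemma 7.** *Given a circuit computing a key $k:\{0,1\}^\ell\to\{0,1\}^r$, we can construct in polynomial time a circuit election with $\operatorname{sgn}\mu(z,z')=\operatorname{sgn}(k(z)-k(z'))$, where keys are read as binary numbers.*

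*Proof.* Let $k_i$ be the $i$-th most significant bit of the key, and let $k_{<i}$ be the number formed by the preceding bits. For every $i\in[r]$, each of the first $r^2$ primes $p$ and every $a\in[0,p-1]$, create two voters with values
$$\big(k_i(z),\,k_i(z)+1\big)\ \text{ if }k_{<i}(z)\equiv a\pmod p,\qquad (2,0)\ \text{ otherwise}.$$
The primes are polynomially bounded, and so is the number of voters.

A pair contributes $2(k_i(z)-k_i(z'))$ if both candidates satisfy its congruence, and zero otherwise. Hence
$$\mu(z,z')=2\sum_{i\in[r]}\big(k_i(z)-k_i(z')\big)\,\nu_i,$$
where $\nu_i$ is the number of our primes that divide $k_{<i}(z)-k_{<i}(z')$.

Equal keys give margin zero. Otherwise, at the first position where the keys differ we have $\nu_i=r^2$. At every later position, the difference of the prefixes is nonzero and less than $2^r$ in absolute value, so $\nu_i<r$. The first differing position therefore determines the sign. ∎

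**Theorem 8.** *Deciding the existence of a strictly popular outcome is $\mathrm{P^{NP}}$-complete. Hardness holds for sparse trichotomous preferences and for tie-free preferences.*

*Proof.* Given $\psi(y_1,\dots,y_t)$, take the candidates $(y,c)$ with $c\in\{0,1\}$ and the key
$$k(y,c)=\big(\psi(y),\ y,\ c\wedge y_t\wedge\psi(y)\big).$$
The largest key is attained by only one candidate exactly when $\psi$ is satisfiable and its largest satisfying assignment has $y_t=1$. Hardness follows from Lemmas 6 and 7.

For membership, compute a mixed popular outcome by Lemma 9 below. If a strictly popular outcome $\pi$ exists, this distribution is concentrated on $\pi$, since otherwise its margin against $\pi$ would be negative. So it suffices to pick an outcome in its support and test strict popularity with one NP query. ∎

## 5 Mixed Popularity

In this section we classify the problem of computing a mixed popular outcome. The upper bound is the linear programming approach of Kavitha, Mestre and Nasre [14] and Brandt and Bullinger [3], run with an NP oracle.

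We use two facts about rational polytopes whose defining inequalities each have polynomial encoding length [12, Theorems 6.4.9 and 6.5.11]. First, linear optimization and separation reduce to each other in oracle-polynomial time. Second, given either oracle, a rational point of the polytope can be written as a convex combination of vertices in oracle-polynomial time.

**Lemma 9.** *For arbitrary preferences, a mixed popular outcome can be computed in polynomial time with an NP oracle.*

*Proof.* Let $x_\pi\in\{0,1\}^{N\times[0,s]}$ be the incidence vector of $\theta_\pi$. Then $\phi(\pi,\sigma)=x_\pi^{\mathsf T}Ax_\sigma$, where $A$ is the block-diagonal matrix of the values $\operatorname{vote}_a(j,i)$.

Let $P$ be the convex hull of all $x_\pi$. As a $0/1$-polytope, it is defined by inequalities of polynomial encoding length. With an NP oracle, binary search followed by prefix search finds an outcome that optimizes a given rational linear function. So we can optimize and separate over $P$.

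The polytope
$$Q=\{x\in P: x^{\mathsf T}Ax_\sigma\ge0\text{ for all outcomes }\sigma\}$$
is nonempty by the minimax theorem. We separate over $Q$ by first separating over $P$ and then minimizing $x^{\mathsf T}Ax_\sigma$ over $\sigma$. Hence we can find a point of $Q$ and write it as a convex combination of vertices of $P$. Choosing an outcome for each of these vertices gives a mixed popular outcome. ∎

**Theorem 10.** *Computing a mixed popular outcome is $\mathrm{FP^{NP}}$-complete. Hardness holds for sparse trichotomous preferences and for tie-free preferences.*

*Proof.* Membership is Lemma 9. Given $\psi$, apply Lemmas 6 and 7 to the injective key $k(y)=(\psi(y),y)$, and let $y^*$ maximize it. Then $\pi_{y^*}$ is strictly popular, so every mixed popular outcome is concentrated on it. The counts of its input rooms reveal $y^*$. If $\psi(y^*)$ holds, then $y^*$ is the largest satisfying assignment. Otherwise $\psi$ is unsatisfiable. ∎

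## 6 Popularity

In this section we raise the co-NP-hardness result of [7] to $\Sigma_2^p$-completeness. By Lemma 6, it suffices to construct a circuit election. We arrange that a candidate proposing an assignment $x$ can be defeated only by a counterexample to that same $x$.

The building block is the Condorcet cycle, which also underlies the instances without popular outcomes in [4, 7]. Given a function $h$ from candidates to $\mathbb Z_3$, the *triple of $h$* consists of the three voters $h$, $h+1$ and $h+2$, with values reduced to $\{0,1,2\}$. It contributes $\chi(h(z)-h(z'))$ to $\mu(z,z')$, where $\chi:\mathbb Z_3\to\mathbb Z$ is given by $\chi(0)=0$, $\chi(1)=1$ and $\chi(2)=-1$.

**Theorem 11.** *Deciding the existence of a popular outcome is $\Sigma_2^p$-complete. Hardness holds for sparse trichotomous preferences and for tie-free preferences.*

*Proof.* The question has the form $\exists\pi\,\forall\sigma:\phi(\pi,\sigma)\ge0$, so it lies in $\Sigma_2^p$.

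Let $\psi(x,y)$ be a formula with $x\in\{0,1\}^t$ and $t\ge1$. The candidates are the strings $z=(x,y,c)$ with $c\in\{0,1\}$. Put $\tau(z)=1$ if $c=1$ and $\psi(x,y)$ is false, and $\tau(z)=0$ otherwise. The voters are the triples of $\tau+x_i$ and $\tau-x_i$ for all $i\in[t]$, together with $2t-1$ copies of the triple of $-\tau$.

Let $z,z'$ be candidates whose $x$-parts differ in $\delta$ positions. If $\tau(z)=\tau(z')$, then $\mu(z,z')=0$, because $\chi$ is odd. If $\tau(z)=1$ and $\tau(z')=0$, then a position where they agree contributes $2\chi(1)=2$, and a position where they differ contributes $\chi(0)+\chi(2)=-1$. In this case
$$\mu(z,z')=2(t-\delta)-\delta-(2t-1)=1-3\delta .$$

A candidate with $\tau=1$ thus loses to any candidate with $c=0$ and a different $x$-part. A candidate with $\tau=0$ loses precisely to the candidates with $\tau=1$ and the same $x$-part. It is therefore a weak winner exactly when $\psi(x,y)$ holds for all $y$. Every $x$ is the $x$-part of a candidate with $\tau=0$. So a weak winner exists if and only if $\exists x\,\forall y\,\psi(x,y)$, and Lemma 6 completes the proof. ∎

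If this problem belonged to $\Pi_2^p$, then $\Sigma_2^p=\Pi_2^p$. By Theorem 8, the same collapse would follow if strict popularity were $\Pi_2^p$-hard. So the conjecture of [7] fails for both existence problems unless the polynomial hierarchy collapses.

## 7 Popularity with Small Rooms

In this section we show that, under ETH, the running time for popularity in Theorem 3 must be double-exponential. We encode an instance $(V,E,\gamma,K)$ of tripartite independent set using rooms of size $O(\log^2|V|)$.

There are now too few counts to give one to each vertex. Instead, an outcome selects $K$ vertices by seating them in $K$ prize rooms. A challenger names an edge in binary by setting $O(\log|V|)$ *switches*, and wins if both ends of the edge are selected. Each switch offers many seats at one of two counts, called its *ports*. A chain of groups with geometrically growing sizes prevents it from offering seats at both.

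### 7.1 Roommate Diversity Game

Let $\lambda=\lceil\log_2(|V|+1)\rceil\ge2$ and $L=2\lambda$. Give the vertices distinct nonzero codes $\operatorname{code}(v)\in\{0,1\}^\lambda$. We view a string in $\{0,1\}^{3\lambda}$ as three blocks of length $\lambda$. For an edge $e=\{u,v\}$, the *edge string* $z^e$ has $\operatorname{code}(u)$ in block $\gamma(u)$, $\operatorname{code}(v)$ in block $\gamma(v)$, and zeros in the third block. Thus, for any vertex $w$, block $\gamma(w)$ of $z^e$ equals $\operatorname{code}(w)$ if and only if $w\in e$.

The room size is $s=12(L+1)(3\lambda+1)$. For a switch $i\in[0,3\lambda]$, a side $b\in\{0,1\}$ and a stage $t\in[0,L]$, define
$$c(i,b,t)=4\big((L+1)i+L-t\big)+2b+2,\qquad \bar c(i,b,t)=s-c(i,b,t).$$
The numbers $c(i,b,t)$ are distinct, even and lie between $2$ and $s/3$. The ports of switch $i$ are the counts $p(i,b)=\bar c(i,b,L)$ for $b\in\{0,1\}$.

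In the tables, $t$ ranges over $[L]$, and $c,\bar c$ abbreviate $c(i,b,t),\bar c(i,b,t)$.

| Blue agents | Number | $D_a^+$ |
|---|---|---|
| Root agents of switch $i$ | $c(i,0,0)\,c(i,1,0)/2$ | $\bar c(i,0,0),\ \bar c(i,1,0)$ |
| Chain agents $B(i,b,t)$ | $4^{t-1}c\,\bar c$ | $c,\ \bar c$ |
| Prize agents | $K(s-1)$ | $1$ |

*Table 2. Blue agents and their preferences.*

| Red agents | Number | $D_a^+$ | $D_a^n$ |
|---|---|---|---|
| Chain agents $R(i,b,t)$ | $4^{t-1}c^2$ | $c,\ \bar c(i,b,t-1)$ | |
| Guards of each $z\in\{0,1\}^{3\lambda}$ that is not an edge string | $2$ | $p(0,0)$, and $p(i,1-z_i)$ for $i\in[3\lambda]$ | |
| Vertex agent of each $v\in V$ | $1$ | $1$ | $p(0,0)$, and $p\big((\gamma(v)-1)\lambda+h,\,1-\operatorname{code}(v)_h\big)$ for $h\in[\lambda]$ |
| Base agents | $K$ | $1$ | $p(0,0)$ |
| Bonus agent | $1$ | $p(0,1)$ | |
| Filling agents | see below | all counts | |

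*Table 3. Red agents and their preferences.*

The number of filling agents is the least integer that is at least $s|B|$ and makes $n$ divisible by $s$. Since $4^L=O(|V|^4)$, the game can be built in polynomial time. Since $n\ge4^{L-1}$, we have $s=O(\log^2n)$.

We identify each vertex with its agent. The vertex agents and base agents are the *test agents*. All remaining agents except the bonus agent are *structural*. For an edge $e$, let $Z_e$ consist of its two ends and all base agents, so $|Z_e|=K+2$.

### 7.2 Predefined Outcomes

To *set switch $i$ to side $b$*, we form the following rooms.

- The root agents fill the blue seats of $c(i,1-b,0)/2$ rooms of count $\bar c(i,b,0)$.
- For $t\in[L]$, the agents $B(i,b,t)$ fill the blue seats of $4^{t-1}\bar c(i,b,t)$ rooms of count $\bar c(i,b,t)$.
- For $t\in[L]$, the agents $R(i,b,t)$ take red seats in the rooms of count $\bar c(i,b,t-1)$.
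- For $t\in[L]$, the agents $B(i,1-b,t)\cup R(i,1-b,t)$ exactly fill $4^{t-1}c(i,1-b,t)$ rooms of count $c(i,1-b,t)$.

The third step has enough seats. For $t=1$, their number is at least $c(i,1-b,0)\cdot s/3\ge c(i,b,1)^2$. For $t\ge2$, it is at least $4^{t-2}(2s/3)^2\ge4^{t-1}c(i,b,t)^2$.

The rooms of the port $p(i,b)$ are left with at least $4^L=16^\lambda$ free red seats. This is enough for all guards, all test agents and the bonus agent, who together number at most $2\cdot8^\lambda+2\cdot2^\lambda$.

In both outcomes below, the prize agents fill the blue seats of $K$ *prize rooms* of count $1$. Once the stated agents are seated, filling agents take the free red seats, of which there are fewer than $s|B|$. The remaining agents are all filling agents. Their number is divisible by $s$, and they form all-red rooms.

#### 7.2.1 Selection Outcome

Let $F$ be a set of $K$ test agents. The outcome $\pi_F$ sets all switches to side $0$ and seats $F$ in the prize rooms. The other test agents, the guards and the bonus agent sit at port $p(0,0)$.

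All structural agents and all agents of $F$ approve. The other test agents are neutral, and the bonus agent disapproves.

#### 7.2.2 Challenge Outcome

Let $e$ be an edge, and let $U\subseteq Z_e$ with $|U|=2$. The outcome $\sigma_{e,U}$ sets switch $0$ to side $1$ and each switch $i\geq1$ to side $z^e_i$. It seats $Z_e\setminus U$ in the prize rooms, and $U$ and the bonus agent at port $p(0,1)$.

Each guard sits at a port it approves of. One is available because its string differs from $z^e$. Each vertex outside $e$ sits at a port it is neutral about. One is available because its code differs from the corresponding block of $z^e$. Only the two agents of $U$ disapprove.

### 7.3 Hardness

We first show that the switches work in every outcome in which at most one structural agent disapproves. For an arbitrary outcome $\sigma$, we use the following notation:

- $u(\sigma)$ is the number of structural agents who disapprove;
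- $a(\sigma)$ is the number of test agents in rooms of count $1$;
- $U(\sigma)$ is the set of test agents who disapprove;
- $\beta(\sigma)$ is $1$ if the bonus agent approves, and $0$ otherwise;
- $\delta(\sigma)=u(\sigma)+K-a(\sigma)$.

Compare $\sigma$ with $\pi_F$. An agent of $F$ votes $0$ if it has count $1$ in $\sigma$, and $-1$ otherwise. Any other test agent votes $1$ if it has count $1$, votes $-1$ if it lies in $U(\sigma)$, and votes $0$ otherwise. The test agents thus contribute $a(\sigma)-K-|U(\sigma)\setminus F|$, and
$$\phi(\sigma,\pi_F)=\beta(\sigma)-\delta(\sigma)-|U(\sigma)\setminus F|.\tag{2}$$

**Lemma 12.** *If $u(\sigma)\le1$, then at most one port of each switch occurs in $\sigma$.*

*Proof.* Fix a switch $i$. We claim that if $\bar c=\bar c(i,b,t)$ occurs and $t\ge1$, then $\bar c(i,b,t-1)$ occurs.

Write $c=c(i,b,t)$, and let $\sigma$ have $x$ rooms of count $c$ and $y\ge1$ rooms of count $\bar c$. All blue agents are structural, and only those of $B(i,b,t)$ approve of either count. Hence
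$$x\bar c+yc\le4^{t-1}c\,\bar c+1 .$$
As $yc\ge2$, this gives $x\le4^{t-1}c-1$. The rooms of count $c$ therefore have at most $|R(i,b,t)|-c$ red seats. So at least two agents of $R(i,b,t)$ sit elsewhere. One of them approves of its room, which must have count $\bar c(i,b,t-1)$. This proves the claim.

Suppose both ports occur. By the claim, $\sigma$ has $x\ge1$ rooms of count $\bar c(i,0,0)$ and $y\ge1$ rooms of count $\bar c(i,1,0)$. Write $c(i,0,0)=2w$, so that $c(i,1,0)=2w+2$.

The $2w(w+1)$ root agents approve of only these two counts, and no other blue agent approves of either. So the number $2wx+2(w+1)y$ of blue seats in these rooms differs from $2w(w+1)$ by at most one. By parity,
$$wx+(w+1)y=w(w+1).$$
Then $w$ divides $y$, so $y\ge w$ and $x\le0$. This is a contradiction. ∎

**Lemma 13.** *Every outcome $\sigma$ has $\delta(\sigma)\ge0$. If $\delta(\sigma)\le1$, then $a(\sigma)\le K$ and $u(\sigma)\le1$. If in addition $\beta(\sigma)=1$, then $|U(\sigma)\cap Z_e|\ge2$ for some edge $e$.*

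*Proof.* If $a(\sigma)>K$, the rooms of count $1$ contain at least $(a(\sigma)-K)(s-1)$ blue agents who are not prize agents. These agents disapprove, so $\delta(\sigma)\ge(a(\sigma)-K)(s-2)\ge2$. If $a(\sigma)\le K$, then $\delta(\sigma)\ge u(\sigma)\ge0$. This proves the first two statements.

Now let $\delta(\sigma)\le1$ and $\beta(\sigma)=1$. Then $p(0,1)$ occurs, so $p(0,0)$ does not, by Lemma 12. By the same lemma, there is a string $z\in\{0,1\}^{3\lambda}$ such that none of the ports $p(i,1-z_i)$ with $i\in[3\lambda]$ occurs.

If $z$ were not an edge string, both of its guards would disapprove, contradicting $u(\sigma)\le1$. So $z=z^e$ for some edge $e$. No neutral count of an agent in $Z_e$ occurs. At most $K$ of these $K+2$ agents approve, so at least two disapprove. ∎

**Lemma 14.** *The game has a popular outcome if and only if the graph has an independent set of size $K$.*

*Proof.* Let $F\subseteq V$ be an independent set of size $K$, and suppose $\phi(\sigma,\pi_F)>0$. By (2) and $\delta(\sigma)\geq0$, we have $\beta(\sigma)=1$, $\delta(\sigma)=0$ and $U(\sigma)\subseteq F$. By Lemma 13, $F$ contains two agents of some $Z_e$. They must be the two ends of $e$, a contradiction. So $\pi_F$ is popular.

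Conversely, let $\sigma$ be popular. By (2), every set $F$ of $K$ test agents satisfies
$$\delta(\sigma)+|U(\sigma)\setminus F|\le\beta(\sigma)\le1.\tag{3}$$
There are at least $K+2$ test agents, so $F$ can be chosen to avoid any two of them. If $\beta(\sigma)=1$, then Lemma 13 gives $|U(\sigma)|\ge2$, and a suitable $F$ violates (3). Hence $\beta(\sigma)=0$. Now (3) gives $\delta(\sigma)=0$ and $U(\sigma)=\emptyset$. By Lemma 13, it follows that $a(\sigma)=K$ and $u(\sigma)=0$.

Let $F$ be the set of test agents with count $1$ in $\sigma$. Every agent is indifferent between $\sigma$ and $\pi_F$, so $\pi_F$ is popular. If $F\cap Z_e$ contained a pair $U$, then (2) would give $\phi(\sigma_{e,U},\pi_F)=1$. Thus $|F\cap Z_e|\le1$ for every edge $e$.

A base agent lies in every $Z_e$, and every test agent lies in some $Z_e$. Since $K\ge2$, the set $F$ contains no base agent. So $F$ is an independent set of size $K$. ∎

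**Theorem 15.** *Deciding the existence of a popular outcome is NP-hard for trichotomous preferences and $s=O(\log^2n)$. Under ETH, it cannot be decided in time $2^{2^{\sqrt s/9}}n^{O(1)}$, even for trichotomous preferences.*

*Proof.* NP-hardness follows from Lemma 14. We have $s\le72(\lambda+1)^2$, so
$$2^{\sqrt s/9}\le2^{0.95(\lambda+1)}=O(|V|^{0.95}).$$
Since $n=|V|^{O(1)}$, an algorithm with the stated running time would solve tripartite independent set in time $2^{o(|V|)}$. ∎

## 8 Conclusion

The existence of a popular outcome in a roommate diversity game is $\Sigma_2^p$-complete as soon as agents have three preference levels. Strict and mixed popularity are complete for $\mathrm{P^{NP}}$ and $\mathrm{FP^{NP}}$, respectively. Both existence problems are fixed-parameter tractable in the room size. Under ETH, popularity needs a double-exponential dependence on it, whereas $2^{O(s^2\log s)}$ suffices for strict popularity.

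Two questions remain open. The first is whether the optimal top exponent for popularity is closer to $\sqrt s$ or to $s$. The second is the exact complexity of strict and mixed popularity for dichotomous preferences, where the lower bounds of [7] and our upper bounds do not meet.
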